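# Slow Query Points Are Costly in Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the query points of a first-order method must travel in order to solve a convex-concave game. In convex minimization, Anytime-SGD attains the optimal rate $T^{-1/2}$ while its $T$ queries travel a distance of only $O(\log T)$. We show that every deterministic method attaining this rate on Lipschitz games must travel $\Omega(\sqrt T)$, as far as plain gradient descent-ascent. For stochastic games with a smooth interaction between the players, we determine the trade-off between movement and accuracy up to logarithms, with a new algorithm and a lower bound for all randomized methods.

## 1 Introduction

A gradient method need not query its own iterates. Anytime-SGD (Cutkosky, 2019; Kavis et al., 2019) queries their running average, so its $t$-th query moves by $O(1/t)$ instead of the usual $1/\sqrt t$, at no cost in the convergence rate. Aviv et al. (2021) use this slowness to cope with delays. In SLowcal-SGD, Dahan and Levy (2024) use it to keep machines close together between communication rounds.

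These works concern minimization. Lipschitz convex-concave games have the same optimal rate $T^{-1/2}$, and the same regret argument attains it. This suggests a question: *can the query points also be slow in a game?*

We show that slowness has a polynomial price in games. Let $\ell$ denote the total distance that the queries travel.

**Lipschitz games.** Every deterministic method has duality gap $\Omega(\ell^{-1/2}T^{-1/4})$, even with exact gradients and function values. The optimal rate therefore requires $\ell=\Omega(\sqrt T)$, which gradient descent-ascent (GDA) matches. The obstruction is present at every time scale: over $K$ steps, the queries of a rate-optimal method must spread by order $\sqrt{K/T}$, like a random walk.

**Smoothly coupled games.** Suppose the gradients are noisy and the interaction between the players is $\Lambda$-smooth. Then a movement budget adds the term $(\Lambda/\ell^2T)^{1/3}$ to the minimax rate, up to logarithms. Each player's own problem may be non-smooth, and the price vanishes at $\Lambda=0$.

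**Table 1.** Error with movement $\ell\ge1$, and the movement $\ell_{\min}$ at which it reaches $T^{-1/2}$. Problem constants are set to 1 and logarithms are omitted (see App. A).

| Problem | Result | Error | $\ell_{\min}$ |
|---|---|---|---|
| Convex minimization | Anytime-SGD (Cutkosky, 2019) | $T^{-1/2}$ | $1$ |
| Lipschitz game | GDA (Nemirovski et al., 2009) | $\ell^{-1}+T^{-1/2}$ | $T^{1/2}$ |
| Lipschitz game | **Lower bound** (Thm. 2) | $\ell^{-1/2}T^{-1/4}$ | $T^{1/2}$ |
| Smoothly coupled game | **Upper and lower bounds** (Thms. 3, 4) | $(\ell^2T)^{-1/3}+T^{-1/2}$ | $T^{1/4}$ |

**Related Work.** Querying at averages goes back at least to Nesterov and Shikhman (2015). For minimization, Gupta et al. (2021) bound the path length of gradient descent, and Carmon et al. (2020) study oracles that see only a small ball.

For games, the closest negative results concern restricted families of methods. Gidel et al. (2019) show that positive momentum can fail on bilinear games, and Golowich et al. (2020) and Cai et al. (2024) prove slow last-iterate convergence. Our bounds restrict neither the update rule nor the output, and the queries themselves need not be accurate. Classical oracle lower bounds (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021) count queries only. We know of no earlier algorithm-independent bound on movement in games beyond the distance to the solution.

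Our proofs borrow several tools. Lemma 1 is a convex-concave interpolation statement of the kind given by Krivchenko et al. (2024). Our adversary extends its answers one point at a time, in the spirit of Debrunner and Flor (1964); the new part is to charge each extension to the movement. Thm. 4 uses a bilinear chain (Ouyang and Xu, 2021), randomly revealed coordinates (Arjevani et al., 2023) and random rotations (Woodworth and Srebro, 2016).

Our algorithm freezes the opponent during local steps, as in Decoupled SGDA (Zindari et al., 2025). Its inner loop uses sliding (Lan, 2016) and optimism (Rakhlin and Sridharan, 2013). Its outer loop is a stochastic extragradient method (Juditsky et al., 2011) with Halpern anchoring (Sabach and Shtern, 2017; Yoon and Ryu, 2021).

## 2 Setting: Games with a Movement Budget

Let $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be convex in $x$ and concave in $y$, and let $\mathcal Z=\{(x,y):\|x\|,\|y\|\le B\}$. A method adaptively queries $z_1,\dots,z_T\in\mathcal Z$ and then outputs any $\hat z=(\hat x,\hat y)\in\mathcal Z$. We measure
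$$\mathrm{Gap}(\hat z):=\max_{(x,y)\in\mathcal Z} f(\hat x,y)-f(x,\hat y),\qquad \mathrm{Mov}:=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$
An instance is a function together with an oracle. Our lower bounds are high-dimensional, and our upper bound is dimension-free.

**Assumptions.** We consider two classes.

**(i) Lipschitz games.** Here $f$ is $G$-Lipschitz in each argument. The oracle is a fixed map returning $f(z)$ and an element of $\partial_xf(z)\times\partial_y(-f)(z)$.

**(ii) Smoothly coupled games.** On $\mathcal Z$, the interaction satisfies
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\Lambda\|x-x'\|\,\|y-y'\|.\tag{1}$$
Using fresh randomness, the oracle returns a vector with mean $\bar g(z)\in\partial_xf(z)\times\partial_y(-f)(z)$ and variance at most $\sigma^2$. The same $\sigma>0$ bounds the effect of each player on its own gradient:
$$\|\bar g^x(x,y)-\bar g^x(x',y)\|\le\sigma,\qquad\|\bar g^y(x,y)-\bar g^y(x,y')\|\le\sigma.\tag{2}$$
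This class contains noisy bilinear games, $L$-smooth games ($\Lambda\le L$, $\sigma\ge2LB$), and $G$-Lipschitz minimization ($\Lambda=0$, $\sigma\ge2G$).

**Notation:** We write $z=(z^x,z^y)$ and $g_{1:k}=g_1+\dots+g_k$. The projection onto $\mathcal Z$ is $\Pi$. The symbols $O$ and $\Omega$ hide absolute constants.

## 3 Our Approach

Section 3.1 recalls why minimization admits slow queries. Section 3.2 treats Lipschitz games, and Section 3.3 treats smooth coupling.

### 3.1 Anytime Averaging

**Theorem 1** (Cutkosky, 2019; uniform weights). *Let $\phi$ be convex, let $w_1,w_2,\dots$ be arbitrary, and let $\bar w_k=w_{1:k}/k$. If $\bar g_j\in\partial\phi(\bar w_j)$ for all $j$, then for every $u$ and $k$,*
$$k\,(\phi(\bar w_k)-\phi(u))\le\sum_{j\le k}\bar g_j\cdot(w_j-u).$$

To see this, write $w_j-u=(\bar w_j-u)+(j-1)(\bar w_j-\bar w_{j-1})$, apply the subgradient inequality to both parts, and telescope.

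Averages are slow however the $w_t$ are chosen. If the queries are $\alpha_t$-weighted running averages of points of $\mathcal Z$, then
$$\mathrm{Mov}\le2\sqrt2B\sum_{t=2}^T\frac{\alpha_t}{\alpha_{1:t}}\le2\sqrt2B\ln\frac{\alpha_{1:T}}{\alpha_1}.\tag{3}$$

### 3.2 Lipschitz Games

**Theorem 2.** *Let $d\ge5T+3$, and consider any deterministic method for Lipschitz games.*

*(a) If $\mathrm{Mov}\le\ell$ on every instance, then on some instance*
$$\mathrm{Gap}(\hat z)\ge\frac{GB}{3}\min\Big\{1,\ \frac{\sqrt{B/\ell}}{T^{1/4}}\Big\}.$$

*(b) Let $1\le C\le\sqrt T$, and suppose $\mathrm{Gap}(\hat z)<CGB/\sqrt T$ on every instance. Then on some instance, more than $T/(2C^2)$ of the times $t$ satisfy*
$$\max_{t-K\le\tau\le t}\|z_\tau-z_{t-K}\|>\frac{B}{128\,C^3}\sqrt{\frac KT}\qquad\text{for all }1\le K<t.\tag{4}$$

By (3), Anytime averaging with polynomial weights has gap $\Omega(GB\,T^{-1/4}/\sqrt{\log T})$, whichever deterministic learner supplies the $w_t$. The optimal rate would require $\alpha_{1:T}/\alpha_1\ge e^{\Omega(\sqrt T)}$.

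Part (b) concerns the scale that matters for local updates. Over a late round of $K=T/R$ steps, the queries of Anytime-SGD move by $O(B/R)$. In a game they must spread by order $B/\sqrt R$.

**Intuition.** In Thm. 1, the lag of the queries behind the iterates is paid for by function values, which telescope. The vector field of a game has no potential, so it can circulate, and the lag is never repaid.

### 3.3 Smoothly Coupled Games

Freezing each player's opponent at a point $a\in\mathcal Z$ gives the convex function
$$\phi_a(z):=f(z^x,a^y)-f(a^x,z^y).$$
We estimate a subgradient of $\phi_a$ at $z$ from two queries: the $x$-part of the answer at $(z^x,a^y)$, and the $y$-part of the answer at $(a^x,z^y)$. Each round runs optimistic Anytime-SGD on such a function twice, first to predict the opponent and then to respond.

> **Algorithm 1.** *Input:* rounds $R$, local steps $K$, learning rate $\eta$.
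>
> **Subroutine** $\mathrm{Local}(c,a,\eta)$. Set $\bar w_0=c$. Let $g_k$ be a fresh subgradient estimate for $\phi_a$ at $\bar w_k$, for $0\le k\le K$.
> - For $k=1,\dots,K$, set $w_k=\Pi\big(c-\frac{\eta}{K+k}(g_{1:k-1}+g_{k-1})\big)$ and $\bar w_k=w_{1:k}/k$.
> - Return $\bar w=\bar w_K$ and $w^+=\Pi\big(c-\frac{\eta}{2K}g_{1:K}\big)$.
>
> **Main loop.** Set $b_0=0$. For $r=1,\dots,R$:
> - *Anchor:* $c_r=\frac{r-1}{r+1}b_{r-1}$.
> - *Predict:* $a_r$ is the output $\bar w$ of $\mathrm{Local}(c_r,c_r,8\eta)$.
> - *Respond:* $b_r$ is the output $w^+$ of $\mathrm{Local}(c_r,a_r,\eta)$.
>
> **Output:** the average of the $a_r$ with weights $\beta_r=r(r+1)$.

Within a call the two players do not interact. We therefore make all the queries of the $x$-player first, and then those of the $y$-player. The total number of queries is $4R(K+1)$.

#### 3.3.1 Guarantees & Intuition

**Theorem 3.** *There is an absolute constant $C_0$ such that for $T\ge16$ and $\ell\ge C_0B\log^2T$, Alg. 1 with the parameters (9) uses at most $T$ queries and ensures, on every smoothly coupled game, that $\mathbf E\,\mathrm{Mov}\le\ell$ and*
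$$\mathbf E\,\mathrm{Gap}(\hat z)=O\left(\frac{\Lambda B^2}{T}+\frac{\sigma B}{\sqrt T}+B^2\Big(\frac{\Lambda\sigma^2\log^2T}{\ell^2T}\Big)^{1/3}\right).$$

**Theorem 4.** *Let $\ell\ge B$, and let $d$ be large enough in terms of the other parameters. Suppose a randomized method has $\mathbf E\,\mathrm{Mov}\le\ell$ on every smoothly coupled game. Then on some such game, which is affine in each player,*
$$\mathbf E\,\mathrm{Gap}(\hat z)=\Omega\left(\frac{\Lambda B^2}{T}+\frac{\sigma B}{\sqrt T}+B^2\Big(\frac{\Lambda\sigma^2}{\ell^2T}\Big)^{1/3}\right).$$

Thus with polylogarithmic movement and constant coupling, the minimax rate is $T^{-1/3}$, up to logarithms.

**Intuition.** Reaching gap $\varepsilon$ can require discovering $N\approx\Lambda B^2/\varepsilon$ directions in sequence. Moving by $\theta$ along the latest direction produces a signal of size $\Lambda\theta$ along the next, and detecting it takes $\sigma^2/(\Lambda\theta)^2$ samples. Setting $N\theta=\ell$ and $N\sigma^2/(\Lambda\theta)^2=T$ gives the new term.

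### 3.4 Proof Sketch for Theorem 2

Take $G=B=1$. The adversary answers queries without fixing a function. It keeps a candidate solution that every answer so far favors by a margin $\varepsilon$. At step $t$ it moves the candidate by $\theta_t$ in a new orthogonal direction, and it wins if $\sum_t\theta_t^2$ stays below a constant.

The choice $\theta_t\approx\varepsilon$ always works, and gives the classical bound $T\gtrsim\varepsilon^{-2}$. The main step is a duality argument showing that if the query is within distance $\varrho$ of an earlier one, then $\theta_t\approx(\varepsilon^2\varrho)^{1/3}$ suffices. By Hölder's inequality, $\sum_t\theta_t^2\lesssim(\varepsilon^2\ell\sqrt T)^{2/3}$, which gives part (a). The full proof is in App. B.

## 4 Conclusion

Slow query points are free in convex minimization and polynomially expensive in games. Two questions remain open.

**(a)** For Lipschitz games we have determined the movement needed for the optimal rate, but not the whole trade-off. When $1\ll\ell\ll\sqrt T$, the minimax gap lies between $\ell^{-1/2}T^{-1/4}$ and $\ell^{-1}$.

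**(b)** Thm. 2 is proved only for deterministic methods. We do not know whether it extends to randomized ones.

## A Explanations Regarding Table 1

Projected GDA with step $\eta$ and averaged output has gap at most $B^2/(\eta T)+\eta G^2$, and movement at most $\sqrt2\,\eta GT$. Its row follows by taking $\eta=\min\{\ell,B\sqrt T\}/(\sqrt2GT)$.

In Thms. 3 and 4, the third term meets $\sigma B/\sqrt T$ at $\ell\approx B(\Lambda B/\sigma)^{1/2}T^{1/4}$.

## B Proof of Thm. 2

By scaling, assume $G=1$. An *answer* at a point $(x_i,y_i)$ is a triple $(f_i,p_i,q_i)$ with $\|p_i\|,\|q_i\|\le1$. It defines two affine functions,
$$\underline f_i(x)=f_i+p_i\cdot(x-x_i),\qquad\overline f_i(y)=f_i-q_i\cdot(y-y_i).$$
Fix $\varepsilon>0$. A finite set of answers

- is *consistent* if $\underline f_i(x_j)\le\overline f_j(y_i)$ for all $i,j$;
- *hides* $u\in\mathbb R^d$ if $\underline f_i(u)\le-\varepsilon$ and $\overline f_i(u)\ge\varepsilon$ for all $i$.

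**Lemma 1.** *For consistent answers, there is a convex-concave $f$, 1-Lipschitz in each argument, with $f(\cdot,y_i)\ge\underline f_i$ and $f(x_i,\cdot)\le\overline f_i$ for all $i$. In particular, each answer is a valid oracle reply for $f$.*

**The adversary.** Set $u_0=0$. On receiving $z_t=(x_t,y_t)$, choose a unit vector $e_t$ orthogonal to $x_i,y_i$ for $i\le t$, and to $p_i,q_i,e_i$ for $i<t$. Choose $\theta_t\ge0$ and set $u_t=u_{t-1}-\theta_te_t$. The next lemma supplies the answer.

**Lemma 2.** *Suppose the first $t-1$ answers are consistent and hide $u_{t-1}$. Suppose also that $\theta=\theta_t$ satisfies one of the following:*

1. *$\theta\ge2\varepsilon$.*
2. *$\|z_t-z_\tau\|\le\theta^3/(16\varepsilon^2)$ for some $\tau<t$.*
3. *For some integer $K$ with $16\varepsilon^2/\theta^2\le K<t$, every $\tau\in[t-K,t]$ has $\theta_\tau\ge\theta$ and $\|z_\tau-z_{t-K}\|\le\sqrt K\,\theta^3/(16\varepsilon^2)$.*

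*Then $z_t$ has an answer for which the first $t$ answers are consistent and hide $u_t$. A repeated query can be given its earlier answer.*

**Bounding the gap.** After the method outputs $(\hat x,\hat y)$, choose a unit vector $e$ orthogonal to $\hat x,\hat y$ and to all $x_i,y_i,p_i,q_i,e_i$. This is possible since $d\ge5T+3$. Set $u=u_T-\varepsilon e$. The $T$ answers also hide $u$.

Add the answer $(0,e,e)$ at the point $(u,u)$. On $e^\perp$, its functions are $\underline f\equiv\varepsilon$ and $\overline f\equiv-\varepsilon$. Its consistency with the other answers is therefore exactly the statement that they hide $u$.

Lemma 1 now gives an instance on which the method makes the simulated queries, and for which $f(\hat x,u)\ge\varepsilon$ and $f(u,\hat y)\le-\varepsilon$. Hence
$$\|u\|^2=\varepsilon^2+\sum_{t=1}^T\theta_t^2\le B^2\quad\Longrightarrow\quad\mathrm{Gap}(\hat z)\ge2\varepsilon.\tag{5}$$

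**Part (a).** Let $\varepsilon=\frac B6\min\{1,(B/\ell)^{1/2}T^{-1/4}\}$. Take $\theta_1=2\varepsilon$, and $\theta_t=(16\varepsilon^2\|z_t-z_{t-1}\|)^{1/3}$ for $t\ge2$. The resulting instance belongs to the class whatever $\|u\|$ is, so $\mathrm{Mov}\le\ell$. By Hölder's inequality,
$$\|u\|^2\le5\varepsilon^2+(16\varepsilon^2\ell\sqrt T)^{2/3}\le\Big(\tfrac5{36}+\big(\tfrac49\big)^{2/3}\Big)B^2<B^2.$$
The claim follows from (5).

**Part (b).** Let $\theta=B/(2\sqrt T)$ and $\varepsilon=C\theta$. The right side of (4) is then $\theta\sqrt K/(64C^3)$. Take $\theta_t=2\varepsilon$ if $t$ satisfies (4), and $\theta_t=\theta$ otherwise.

Suppose that (4) fails at time $t$ for some $K$. If $K\ge16C^2$, condition 3 of Lemma 2 holds. If $K<16C^2$, then $\|z_t-z_{t-K}\|\le\theta/(16C^2)$, which is condition 2. So the adversary can always answer.

If at most $T/(2C^2)$ times satisfied (4), we would have
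$$\|u\|^2\le\varepsilon^2+T\theta^2+4\varepsilon^2\frac{T}{2C^2}\le\frac{B^2}4+\frac{B^2}4+\frac{B^2}2.$$
Then (5) would give $\mathrm{Gap}(\hat z)\ge CB/\sqrt T$, contrary to the hypothesis. ∎

### B.1 Proof of Lemma 1

Let $f(x,y)$ be the value of the matrix game with entries
$$A_{ij}(x,y)=\underline f_i(x)+\overline f_j(y)-\underline f_i(x_j),$$
in which the row player maximizes.

We have $f=\min_\lambda\max_i\sum_j\lambda_jA_{ij}$, with $\lambda$ in the simplex. The inner maximum is jointly convex in $(x,\lambda)$, so $f$ is convex in $x$. The max-min formula likewise shows that $f$ is concave in $y$. Every entry is 1-Lipschitz in each argument, and hence so is the value.

At $x=x_j$, every entry of column $j$ equals $\overline f_j(y)$, so $f(x_j,y)\le\overline f_j(y)$. At $y=y_i$, consistency makes every entry of row $i$ at least $\underline f_i(x)$, so $f(x,y_i)\ge\underline f_i(x)$. ∎

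### B.2 Proof of Lemma 2

Write $z_t=(x,y)$ and $u=u_{t-1}$. The old answers hide $u_t$, because their gradients are orthogonal to $e_t$. This settles repeated queries, so assume that $z_t$ is new, and hence that $\theta>0$.

**The dual condition.** The new answer $(f_t,p,q)$ must satisfy, for all $i,j<t$,
$$f_t\le\overline f_j(y)+p\cdot(x-x_j),\qquad f_t\le-\varepsilon+p\cdot(x-u_t),$$
$$f_t\ge\underline f_i(x)-q\cdot(y-y_i),\qquad f_t\ge\varepsilon-q\cdot(y-u_t).$$
Put probability weights $(\lambda_j,\kappa)$ on the upper bounds and $(\mu_i,\kappa')$ on the lower bounds, where $\kappa,\kappa'$ go on the two constraints involving $u_t$. Define
$$X=x-\sum_j\lambda_jx_j-\kappa u,\qquad n=\sqrt{\|X\|^2+\kappa^2\theta^2},\qquad P=\sum_i\mu_ip_i,$$
$$Y=y-\sum_i\mu_iy_i-\kappa'u,\qquad n'=\sqrt{\|Y\|^2+\kappa'^2\theta^2},\qquad Q=\sum_j\lambda_jq_j.$$
Apply the minimax theorem separately to $p$ and to $q$ over the unit ball. An answer exists if and only if, for all weights,
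$$W:=\Big(\sum_j\lambda_j\overline f_j(y)-\kappa\varepsilon+n\Big)-\Big(\sum_i\mu_i\underline f_i(x)+\kappa'\varepsilon-n'\Big)\ge0.$$

Since $\underline f_i$ is affine, $\underline f_i(x)=p_i\cdot X+\sum_j\lambda_j\underline f_i(x_j)+\kappa\underline f_i(u)$, and similarly for $\overline f_j(y)$. Thus $W=h+h'-E$, where $h=n-P\cdot X$, $h'=n'-Q\cdot Y$, and
$$E=(\kappa+\kappa')\varepsilon+\kappa\sum_i\mu_i\underline f_i(u)-\kappa'\sum_j\lambda_j\overline f_j(u)+\sum_{i,j}\mu_i\lambda_j\big(\underline f_i(x_j)-\overline f_j(y_i)\big).$$
The quantity $E$ depends on neither the new query nor $\theta$. By the two invariants,
$$E\le\varepsilon\big(\kappa+\kappa'-\kappa(1-\kappa')-\kappa'(1-\kappa)\big)=2\kappa\kappa'\varepsilon.$$

**Consequences of a violation.** Suppose $W<0$ for some weights. As $h,h'\ge0$, both are less than $2\kappa\kappa'\varepsilon$, and so $\kappa,\kappa'>0$.

Since $\|P\|\le1-\kappa'$, we have $h\ge\kappa'n$. Cauchy-Schwarz with the unit vector $(P,\sqrt{1-\|P\|^2})$ also gives $h\ge\kappa\theta\sqrt{1-\|P\|^2}\ge\kappa\theta\sqrt{\kappa'}$. Together with the symmetric bounds for $h'$, these imply
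$$n<2\kappa\varepsilon,\qquad n'<2\kappa'\varepsilon,\qquad\kappa,\kappa'>\frac{\theta^2}{4\varepsilon^2}.\tag{6}$$
We derive a contradiction under each condition.

**Condition 1.** Here $n\ge\kappa\theta\ge2\kappa\varepsilon$, contradicting (6).

**Condition 2.** Let $\varrho=\|z_t-z_\tau\|$. By (6),
$$\varrho\le\kappa\theta/4,\qquad\varrho^2\le\kappa\theta^4/(64\varepsilon^2).$$
Replace the query by $z_\tau$ and $\theta$ by $0$. The resulting system is solved by the old answer at $z_\tau$, so its value of $W$ at the same weights is non-negative. That is,
$$E\le(\|\tilde X\|-P\cdot\tilde X)+(\|\tilde Y\|-Q\cdot\tilde Y)$$
for vectors with $\|\tilde X-X\|,\|\tilde Y-Y\|\le\varrho$.

We use $\|\tilde X\|\le(\|\tilde X\|^2+n^2)/(2n)$, and then $\|X/n-P\|^2\le2-2P\cdot X/n=2h/n$, to get
$$\begin{aligned}
\|\tilde X\|-P\cdot\tilde X-h&\le\Big(\frac Xn-P\Big)\cdot(\tilde X-X)+\frac{\varrho^2-\kappa^2\theta^2}{2n}\\
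&\le\varrho\sqrt{\frac{2h}n}-\frac{15\kappa^2\theta^2}{32n}\\
&\le\frac{2\varrho^2h}{\kappa^2\theta^2}-\frac{\kappa^2\theta^2}{8n}\\
&\le\frac{(\kappa'-\kappa)\theta^2}{16\varepsilon}.
\end{aligned}$$
The third line is Young's inequality. The fourth uses the bound on $\varrho^2$, together with $h<2\kappa\kappa'\varepsilon$ and $n<2\kappa\varepsilon$.

Symmetrically, $\|\tilde Y\|-Q\cdot\tilde Y-h'\le(\kappa-\kappa')\theta^2/(16\varepsilon)$. The two right sides cancel. Hence $E\le h+h'$, contradicting $W<0$.

**Condition 3.** Project onto the span of $e_{t-K},\dots,e_{t-1}$. The projection of $u$ has norm at least $\theta\sqrt K$. The projection of $x_j$ vanishes for $j\le t-K$, so for all $j\le t$ its norm is at most $\sqrt K\theta^3/(16\varepsilon^2)$. By (6), this is at most $\kappa\theta\sqrt K/4$. Therefore
$$n\ge\|X\|\ge\kappa\theta\sqrt K/2\ge2\kappa\varepsilon,$$
contradicting (6). ∎

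## C Proof of Thm. 3

Note that $\phi_a(z)=-\phi_z(a)$ and $\mathrm{Gap}(z)=\max_{u\in\mathcal Z}\phi_u(z)$. Assume $\eta\Lambda\le1/48$, and write $\delta=9\eta^2\sigma^2/K$. The next lemma describes one call, with expectations conditional on everything before it.

**Lemma 3.** *In $\mathrm{Local}(c,a,\eta)$, let $S=\frac1K\sum_k\|w_k-c\|^2$, so that $\|\bar w-c\|^2\le S$. There are random $\zeta,\omega$ with $\mathbf E\zeta=0$, $\mathbf E\|\zeta\|^2\le\delta$ and $\mathbf E\omega\le\delta$ such that, simultaneously for all $u\in\mathcal Z$,*
$$\eta(\phi_a(\bar w)-\phi_a(u))\le\|u-c\|^2-\|u-w^+\|^2-\tfrac12S+\zeta\cdot(u-c)+\omega.$$
*Moreover,*
$$\mathbf E\Big[\|w^+-c\|+\sum_{k=1}^K\|\bar w_k-\bar w_{k-1}\|\Big]=O\big(\log(2K)\sqrt{\mathbf ES+\delta}\big).$$

**One round.** Use primes for the prediction call. Let $\bar w,S,\zeta_r,\omega$ belong to the response call, and set $S_r=S+S'$. Decompose
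$$\eta\phi_u(a_r)=\underbrace{\eta(\phi_{a_r}(\bar w)-\phi_{a_r}(u))}_{\rm(A)}+\underbrace{\eta(\phi_{a_r}(a_r)-\phi_{a_r}(\bar w))}_{\rm(B)}.$$
Lemma 3 bounds (A) directly. In (B), Eq. (1) lets us replace $\phi_{a_r}$ by $\phi_{c_r}$, at a cost of
$$\eta\Lambda\|a_r-c_r\|\,\|a_r-\bar w\|\le\tfrac1{48}\sqrt{S'}(\sqrt{S'}+\sqrt S)\le S_r/32.$$
Now apply Lemma 3 to the prediction call, whose rate is $8\eta$, with $u=\bar w$. Since $\zeta'\cdot(\bar w-c_r)\le S+\|\zeta'\|^2/4$,
$${\rm(B)}\le\tfrac18\big(2S-\tfrac12S'+\tfrac14\|\zeta'\|^2+\omega'\big)+S_r/32.$$
Adding the two bounds gives, for all $u\in\mathcal Z$,
$$\eta\phi_u(a_r)\le\|u-c_r\|^2-\|u-b_r\|^2-\frac{S_r}{32}+\zeta_r\cdot(u-c_r)+\omega_r,\tag{7}$$
where $\omega_r=\omega+\|\zeta'\|^2/32+\omega'/8$ has $\mathbf E\omega_r\le11\delta$.

**Bounding the gap.** By convexity, $\beta_r\|u-c_r\|^2\le\beta_{r-1}\|u-b_{r-1}\|^2+4rB^2$. Multiply (7) by $\beta_r$, sum, apply Jensen's inequality and maximize over $u$:
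$$\eta\beta_{1:R}\,\mathrm{Gap}(\hat z)\le2R(R+1)B^2+\sqrt2B\Big\|\sum_r\beta_r\zeta_r\Big\|+\sum_r\beta_r(\omega_r-\zeta_r\cdot c_r).$$
The $\zeta_r$ are martingale differences, so $\eta\,\mathbf E\,\mathrm{Gap}(\hat z)=O(B^2/R+B\sqrt{\delta/R}+\delta)$. Thus
$$\mathbf E\,\mathrm{Gap}(\hat z)=O\Big(\frac{B^2}{\eta R}+\frac{\eta\sigma^2}K\Big).$$

**A slow reference sequence.** Let $J(c)$ be the saddle point over $\mathcal Z$ of $\eta f(x,y)+\|x-c^x\|^2-\|y-c^y\|^2$. Its optimality condition is
$$\eta\phi_{J(c)}(z)\ge2(c-J(c))\cdot(z-J(c))\qquad\text{for all }z\in\mathcal Z.\tag{8}$$
Adding two instances of (8) and using the antisymmetry of $\phi$ shows that $J$ is non-expansive.

Define the deterministic sequence $b_0^*=0$, $c_r^*=\frac{r-1}{r+1}b_{r-1}^*$, $b_r^*=J(c_r^*)$, and let $D_r=\|b_r^*-b_{r-1}^*\|$. Then
$$\beta_{r+1}D_{r+1}\le\beta_{r+1}\|c_{r+1}^*-c_r^*\|\le\beta_rD_r+2\|b_{r-1}^*\|\le\beta_rD_r+3B.$$
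As $\beta_1D_1\le3B$, we get $D_r\le3B/(r+1)$. Hence $v_r:=c_r^*-b_r^*$ satisfies $\|v_r\|\le6B/(r+1)$.

**Bounding the movement.** Take $u=b_r^*$ in (7), and bound its left side below by (8). Use the identity
$$\|c_r-b_r^*\|^2=\|c_r-c_r^*\|^2+2v_r\cdot(c_r-b_r^*)-\|v_r\|^2,$$
and then $2v_r\cdot(c_r-a_r)\le S_r/64+64\|v_r\|^2$. This yields
$$\mathbf E\|b_r-b_r^*\|^2+\frac{\mathbf ES_r}{64}\le\frac{r-1}{r+1}\mathbf E\|b_{r-1}-b_{r-1}^*\|^2+64\|v_r\|^2+11\delta.$$
Multiplying by $\beta_r$ and telescoping gives $\sum_{r\le m}\beta_r\mathbf ES_r=O(mB^2+m^3\delta)$ for every $m\le R$. By Cauchy-Schwarz,
$$\sum_{m/2<r\le m}\sqrt{\mathbf ES_r+\delta}=O(B+m\sqrt\delta).$$

Let $L_r$ be the total length of the two paths $(\bar w_k)$ in round $r$, so that $\|a_r-c_r\|\le L_r$. The round consists of four runs of queries. Each run has length at most $L_r$ and stays within $2L_r$ of $c_r$. Between rounds, $\|c_{r+1}-c_r\|\le\|b_r-c_r\|+3B/r$. Lemma 3 and the last display, summed over $m=R,\lfloor R/2\rfloor,\dots$, now give
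$$\mathbf E\,\mathrm{Mov}=O\Big(\log(2K)\Big(B\log(2R)+\frac{R\eta\sigma}{\sqrt K}\Big)\Big).$$

**Choice of parameters.** Let $\varepsilon$ be $C_0$ times the expression inside the $O(\cdot)$ of Thm. 3, and set
$$R=\max\Big\{1,\Big\lceil\frac{48\Lambda B^2}\varepsilon\Big\rceil\Big\},\qquad K=\Big\lfloor\frac T{4R}\Big\rfloor-1,\qquad\eta=\frac{B^2}{\varepsilon R}.\tag{9}$$
Then $\eta\Lambda\le1/48$. For $C_0\ge768$ we have $R\le T/8$, so $K\ge\max\{1,T/(12R)\}$.

The expected gap is $O(\varepsilon+\sigma^2B^2/(\varepsilon T))=O(\varepsilon)$. For the movement,
$$\frac{R\eta\sigma}{\sqrt K}=O\Big(\frac{\sigma B^2}\varepsilon\sqrt{\frac RT}\Big)=O\Big(B+\sigma B^3\sqrt{\frac\Lambda{\varepsilon^3T}}\Big)=O\Big(B+\frac{\ell}{C_0^{3/2}\log T}\Big).$$
Hence $\mathbf E\,\mathrm{Mov}=O(B\log^2T+\ell/C_0^{3/2})$, which is at most $\ell$ once $C_0$ is large enough. ∎

### C.1 Proof of Lemma 3

The two players' runs are conditionally independent, so we may analyze them as if they were interleaved. Let $\xi_k$ be the noise in $g_k$, and let $\Delta_k=g_k-g_{k-1}$. Then $\mathbf E\|\xi_k\|^2\le2\sigma^2$, and Eq. (2) gives $\mathbf E\|\Delta_k\|^2\le18\sigma^2$.

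**The regret bound.** Let $w_k^+$ minimize
$$\Psi_k(z)=\eta\,g_{1:k}\cdot z+\tfrac{K+k}2\|z-c\|^2$$
over $\mathcal Z$, so that $w_0^+=c$ and $w_K^+=w^+$. The point $w_k$ minimizes $\Psi_k(z)-\eta\Delta_k\cdot z$. By strong convexity,
$$\Psi_k(w_k^+)+\frac{\eta^2\|\Delta_k\|^2}{2K}\ge\Psi_k(w_k)\ge\Psi_{k-1}(w_{k-1}^+)+\eta g_k\cdot w_k+\tfrac12\|w_k-c\|^2.$$
Sum these inequalities, use $\Psi_k(w_k^+)\le\Psi_k(u)-\frac{K+k}2\|u-w_k^+\|^2$, and apply Thm. 1. With $S^{(k)}=\frac1k\sum_{j\le k}\|w_j-c\|^2$, we obtain
$$\begin{aligned}
k\Big(\eta(\phi_a(\bar w_k)-\phi_a(u))+\tfrac12S^{(k)}\Big)\le{}&\frac{K+k}2\big(\|u-c\|^2-\|u-w_k^+\|^2\big)\\
&+\sum_{j\le k}\Big(\frac{\eta^2\|\Delta_j\|^2}{2K}-\eta\xi_j\cdot(w_j-u)\Big).
\end{aligned}\tag{10}$$
Dividing the case $k=K$ by $K$ proves the first claim, with
$$\zeta=\frac\eta K\xi_{1:K},\qquad\omega=\frac1K\sum_{j\le K}\Big(\frac{\eta^2\|\Delta_j\|^2}{2K}-\eta\xi_j\cdot(w_j-c)\Big).$$

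**The path length.** Let $u$ minimize $\eta\phi_a+\|\cdot-c\|^2$ over $\mathcal Z$, and let $v=c-u$. By optimality,
$$\eta(\phi_a(\bar w_k)-\phi_a(u))\ge2v\cdot(\bar w_k-u)\ge2\|v\|^2-2\|v\|\sqrt{S^{(k)}}.$$
The left side of (10) is thus at least $\frac k2(2\|v\|-\sqrt{S^{(k)}})^2\ge0$. This $u$ is fixed before the call, so the last sum in (10) has expectation at most $k\delta$. Therefore
$$\mathbf E\|u-w_k^+\|^2\le\|v\|^2+\delta\qquad\text{for every }k.$$
The case $k=K$ also gives $\|v\|^2\le2\|v\|\sqrt{\mathbf ES}+\delta$, so $\|v\|\le2\sqrt{\mathbf ES}+\sqrt\delta$.

Projections are non-expansive, so $\|w_k-w_k^+\|\le\eta\|\Delta_k\|/K$. It follows that $w_k^+$, $w_k$ and $\bar w_k$ all lie within expected distance $O(\sqrt{\mathbf ES+\delta})$ of $c$. Summing $\|\bar w_k-\bar w_{k-1}\|=\|w_k-\bar w_{k-1}\|/k$ proves the second claim. ∎

## D Proof of Thm. 4

**The statistical term.** Let $f$ be $\pm\sigma/(2\sqrt T)$ times the first coordinate of $x$, with $\mathcal N(0,\sigma^2)$ noise in that coordinate of the gradient. By Pinsker's inequality, the two laws of the replies are within total variation $1/2$. So for one of the signs, the gap is at least $\sigma B/(2\sqrt T)$ with probability at least $1/4$.

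For the other two terms, assume $\Lambda>0$ and set
$$H=\Big(\frac{\ell^2\Lambda^2T}{\sigma^2}\Big)^{1/3},\qquad\theta=\frac\ell H,\qquad N=\lceil\min\{8H,T\}\rceil+2,\qquad\rho=\frac B{\sqrt N}.$$

**The game.** Draw an independent, uniformly random orthonormal $N$-frame for each player. List the vectors as $e_1,\dots,e_{2N}\in\mathbb R^{2d}$, with odd indices for $y$ and even indices for $x$. Write $z[j]=e_j\cdot z$, with the conventions $z[0]=\rho$ and $z[2N+1]=0$. Let
$$f(z)=\frac\Lambda2\sum_{j=1}^Nz[2j-1]\,\big(z[2j-2]-z[2j]\big).$$
This game satisfies (1) and (2). Its field
$$\bar g(z)=\frac\Lambda2\sum_{j=1}^{2N}\big(z[j+1]-z[j-1]\big)e_j$$
is $\Lambda$-Lipschitz. Comparing with the point $\rho\,e_{1:2N}\in\mathcal Z$ shows that
$$\mathrm{Gap}(z)\ge\tfrac\Lambda2\,\rho\,(\rho-z[2N]).\tag{11}$$

**The oracle.** Fix $0<\theta_0\le\frac12\min\{\theta,\rho\}$ with $32TN\Lambda^2\theta_0^2\le\sigma^2$. Let $P_k$ be the projection onto the span of $e_1,\dots,e_k$. For a query $z$, define two truncations:

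- $z'=P_kz$, where $k$ is the largest index in $\{1,\dots,2N\}$ with $|z[k]|>\theta_0$, or $k=0$ if there is none;
- $z''=P_kz'$, where $k\ge0$ is the smallest index with $\|z'-P_kz'\|\le\theta$.

Let $\chi,\chi'$ be independent Bernoulli variables with means $\gamma=\min\{1,2\Lambda^2\theta^2/\sigma^2\}$ and $\gamma'=1/(8T)$. The oracle returns
$$\bar g(z'')+\frac\chi\gamma\big(\bar g(z')-\bar g(z'')\big)+\frac{\chi'}{\gamma'}\big(\bar g(z)-\bar g(z')\big).$$
This reply is unbiased, and its variance is at most $\frac{1-\gamma}\gamma\Lambda^2\theta^2+2N\Lambda^2\theta_0^2/\gamma'\le\sigma^2$.

**A coupled run.** With the same randomness, simulate a second run that keeps a counter $n$ of revealed vectors, starting at $n=1$. It answers $z_t$ as the oracle would answer $P_nz_t$ with $\chi'=0$. The reply then involves only $e_1,\dots,e_{n+1}$. It involves $e_{n+1}$ only if $\chi_t=1$ or $|z_t[n]|>\theta$. In either of these cases, if $n<2N$, we reveal $e_{n+1}$ and increase $n$ by one.

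Given the history of this run, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. Its inner product with the current query, or with the output, thus has second moment at most $B^2/(d-N)$.

Take $d\ge N+16N(T+1)B^2/\theta_0^2$. By Markov's inequality and a union bound, all these inner products are at most $\theta_0$ in absolute value with probability at least $7/8$. Also, with probability at least $7/8$, every $\chi'_t$ is zero. On the intersection $\mathcal E$ of these two events, replacing $z_t$ by $P_nz_t$ does not change $z_t'$. By induction, the real and simulated runs coincide on $\mathcal E$.

**Counting revelations.** On $\mathcal E$, consider an increase of the counter from $n\ge2$ with $\chi_t=0$. At the previous increase, $e_n$ was still unrevealed, so that query had $|z[n]|\le\theta/2$. Now $|z_t[n]|>\theta$. The queries therefore moved at least $\theta/2$ between the two increases. These time intervals are disjoint, so the final counter satisfies
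$$n\le\min\{T+1,\ 2+V\},\qquad V:=\chi_{1:T}+\frac{2\,\mathrm{Mov}}\theta,$$
where $\mathrm{Mov}$ refers to the real run.

We have $\mathbf EV\le T\gamma+2\ell/\theta\le4H$. Hence, with probability at least $1/2$, the event $\mathcal E$ holds and $V\le16H$. In that case $n<2N$, so $|\hat z[2N]|\le\theta_0\le\rho/2$. Since the gap is non-negative, (11) gives
$$\mathbf E\,\mathrm{Gap}(\hat z)\ge\frac{\Lambda B^2}{8N},$$
and some fixed choice of the frames attains this bound.

As $N\le T+2$, we obtain the first term of the theorem. The third term equals $\Lambda B^2/H$. If $H\ge1$, it follows from $N\le11H$. If $H<1$, it equals $\sqrt H\,\sigma B^2/(\ell\sqrt T)\le\sigma B/\sqrt T$, so the statistical term covers it. ∎
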